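# From Pivotality to Routing: The Adaptivity Gap of Fixed-Budget LLM Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

The calls in an LLM vote can use different prompts, input representations or models. Li and Li (2026) showed that the effect of changing the response law depends on the votes already cast. We determine how much can be gained by exploiting this dependence. In our model, a router draws each call from one of finitely many response laws, and plurality selects the answer at a fixed budget. Assume that some mixture of the laws makes the correct answer the unique mode and that no law is always correct. Let $R$ be the ratio of the largest to the smallest single-call correctness among mixtures whose modes include the correct answer. We prove that, as the budget grows, no router has an error exponent above $2+\frac12\ln R$ times that of the best iid mixture, even if it knows the correct answer. For every $R\ge1$, we construct laws on sufficiently many answers for which such a router approaches this factor against every nonadaptive schedule. When the laws only redistribute probability among wrong answers, the sharp factor on $K$ answers is $2-2/K$, and it can be approached without knowing the correct answer. For such laws without abstentions, we also find the optimal limiting accuracy near a tie, which a router that knows the laws and the correct answer attains with one look at the vote state.

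## 1 Introduction

Voting over sampled responses is a widely used way to improve language-model predictions (X. Wang et al., 2023). The responses need not come from one distribution. Permuting the input, for instance, can change which wrong answers recur (Tang et al., 2024; Li and Li, 2026). Li and Li derive a pivotality formula for moving probability between two wrong answers, and show that the same move can help in one vote state and hurt in another. This suggests choosing the source of each call from the current counts. Their experiment with one such policy was inconclusive, and their theory does not bound what the best policy could gain.

For example, suppose two prompts are each correct with probability $1/2$. The first otherwise answers $a$, and the second otherwise answers $b$. With four calls and ties broken against the correct answer, the best fixed schedule uses each prompt twice and has accuracy $9/16$. Sending each call to the prompt whose error currently has fewer votes gives $11/16$. We study how large this advantage can become:

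> *How much better can a fixed-budget vote be when each call is chosen from the realized vote state, rather than planned in advance?*

We measure the advantage by the **adaptivity gap**, the ratio between the best error exponents with and without access to the state. Our constructions exploit two mechanisms. A router can keep the wrong answers level, which suppresses their sampling noise and is worth a factor approaching two. When single-call correctness varies, it can also give the correct answer several chances to take the lead and then protect that lead, which adds a logarithmic term. A matching bound shows that no routing strategy gains more in the worst case.

We prove three results, all for finitely many response laws under the assumptions of Section 2.

- **A sharp routing law.** Over all answer universes and all sets of laws with correctness spread at most $R$, the supremum of the adaptivity gap is exactly $2+\frac12\ln R$. Routers may know the laws and the correct answer. On $K$ answers without abstentions, the supremum is $(\frac12+o(1))\ln K$.

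- **The limit of pivotal transfers.** If the laws share their correctness and abstention probabilities, the supremum on $K$ answers is $2-2/K$. On suitable laws, a router that uses only the identities of the two leading answers approaches it.

- **Optimal accuracy near a tie.** For fixed wrong-answer profiles, common correctness, no abstentions and a margin of order $B^{-1/2}$ at budget $B$, we give the exact limiting accuracy of the best router. As a consequence, there are instances on which routing has accuracy near one while every schedule has accuracy near zero.

## 2 A State-Based Model of Routed Voting

### 2.1 Menus, Routers, and Schedules

We use the voting model of Li and Li (2026). There are $K\ge2$ answers: the correct (gold) answer $\star$ and a set $\mathcal W$ of wrong answers. Each of $B$ calls returns an answer or an abstention $\bot$. Let $v_N(y)$ count the votes for $y$ after $N$ calls. Plurality maximizes $v_B$ with a fixed tie priority, and an empty pool counts as an error.

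A *menu* $\mathcal P$ is a finite set of laws on the answers and $\bot$. Before call $t$, a *router* chooses $P_t\in\mathcal P$, and the response $Z_t$ has conditional law $P_t$ given the past. The choice may depend on earlier responses, private randomness, the budget, the menu and the gold label. A *schedule* has the same information except for the responses. In particular, a schedule can produce iid calls from any *mixture* $p\in\operatorname{conv}\mathcal P$.

### 2.2 Error Exponents and Correctness Spread

For a law $p$, write $g(p)=p(\star)$ and $w(p)=\max_{a\in\mathcal W}p(a)$. Define

$$
C(p)=-\ln\Bigl(1-\bigl(\sqrt{g(p)}-\sqrt{w(p)}\bigr)_+^2\Bigr),
\qquad C^*=\max_{p\in\operatorname{conv}\mathcal P}C(p).
$$

A Chernoff bound for each wrong answer shows that iid calls from $p$ have error at most $(K-1)e^{-BC(p)}$. **We assume throughout that $0<C^*<\infty$.** Equivalently, some mixture makes gold the unique most probable answer, and no law returns gold with certainty.

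Let $\mathrm{err}^{\rm rt}_B$ and $\mathrm{err}^{\rm sc}_B$ be the smallest error probabilities of routers and schedules. Put

$$
E_{\rm rt}=\limsup_{B\to\infty}\frac{-\ln \mathrm{err}^{\rm rt}_B}{B},\qquad
E_{\rm sc}=\limsup_{B\to\infty}\frac{-\ln \mathrm{err}^{\rm sc}_B}{B},\qquad
\Gamma=\frac{E_{\rm rt}}{E_{\rm sc}}.
$$

Then $C^*\le E_{\rm sc}\le E_{\rm rt}<\infty$. Every lower bound on an exponent in this paper also holds with $\liminf$.

**Definition 2.1 (Correctness spread).** A mixture $p$ is *viable* if $g(p)\ge w(p)$. Let $g_-$ and $g_+$ be the smallest and largest values of $g$ on viable mixtures. The correctness spread is $R=g_+/g_-$, with $R=\infty$ if $g_-=0$.

The spread is at most the ratio of the largest to the smallest single-call correctness in the menu.

## 3 Correctness Spread Limits the Value of Routing

**Theorem 3.1 (Routing law).** *(i) Every menu with $R<\infty$ satisfies*

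$$
E_{\rm rt}\le\Bigl(2+\tfrac12\ln R\Bigr)C^*.
$$

*(ii) For every $\rho\ge1$, the supremum of $\Gamma$ over all finite answer universes and all menus with $R\le\rho$ equals $2+\frac12\ln\rho$. The supremum is unchanged if abstentions are excluded.*

Part (i) is a lower bound on the budget of every router. For a fixed menu, as the target error tends to zero, the best iid mixture needs at most $2+\frac12\ln R+o(1)$ times as many calls as the best router. If single-call correctness varies by at most a factor of two, the constant is below $2.35$.

The proof of (i) suppresses gold votes by a change of measure. The suppression must defeat whichever mixture the router ends up using, without knowing that mixture in advance. We make it a function of the gold probability accumulated so far and bound its relative entropy on every path (Appendix B).

For (ii), we build menus with high-correctness *stage laws* and a low-correctness *idle law*. A schedule that spends a fraction $t$ of its calls on stage laws can secure a margin of order at most $\sqrt t$, with variance of order $t$. Its signal-to-noise ratio is therefore bounded independently of $t$. A router instead inspects the vote at geometrically spaced times and switches to the idle law once gold leads. Apart from negligible events, it fails only if it has no clear lead at any inspection (Appendix C.3). This router uses the gold label.

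**Corollary 3.2 (Dependence on the answer universe).** *Let $\Gamma_K$ be the supremum of $\Gamma$ over abstention-free menus on $K$ answers. Then $\Gamma_K\le2+\frac12\ln K$ for every $K$, and*

$$
\Gamma_K\ge\tfrac12\ln K-\ln\ln K-O(1)\qquad(K\to\infty).
$$

## 4 Routing through Error Competition

A *transfer menu* is a menu whose laws all have the same gold probability and the same abstention probability. These are the changes of law covered by the pivotal-transfer formula of Li and Li (2026, Proposition 4.2). They have $R=1$.

### 4.1 The Sharp Factor for Wrong-Answer Transfers

The extremal example is a *challenge menu*. Let $n=K-1\ge2$ and $0<\eta<1$. Let $\pi^\star$ be uniform on $\mathcal W$, and for $a\in\mathcal W$ set

$$
\pi^a(a)=\frac{1-\eta}{n},\qquad
\pi^a(b)=\frac1n\Bigl(1+\frac{\eta}{n-1}\Bigr)\quad(b\in\mathcal W\setminus\{a\}).
\tag{1}
$$

*Challenging* answer $y$ returns gold with probability $g$ and otherwise draws from $\pi^y$. Thus a challenge slightly weakens a wrong answer and has no effect when directed at gold. Write $\Delta=g-(1-g)/n>0$ for the margin. This is a mathematical example, and we do not claim that a particular prompt implements it.

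**Theorem 4.1 (Transfer law).** *(i) Every transfer menu on $K$ answers satisfies $E_{\rm rt}\le(2-2/K)C^*$.*

*(ii) Fix $K\ge3$ and $0<\eta<1$. On the challenge menu, consider the gold-free router that challenges the current leader with probability $2/3$ and the runner-up with probability $1/3$. As $\Delta\downarrow0$, its error exponent is at least*

$$
\bigl((2-2/K)(1-\eta)-o(1)\bigr)E_{\rm sc}.
$$

*Hence the supremum of $\Gamma$ over transfer menus on $K\ge2$ answers is $2-2/K$.*

In the small-error limit, state-dependent transfers therefore cannot save as much as half the budget of the best iid mixture. The proofs are in Appendices B.4 and C.2.

### 4.2 Endpoint Accuracy near a Tie

The preceding results fix the menu and let the error vanish. We now let the margin shrink with the budget, so that accuracy has a nontrivial limit.

Fix a finite set $\Pi$ of probability vectors on $\mathcal W$, called *profiles*. For a probability vector $\mu$ on $\mathcal W$, let $\chi(\mu)=\min_{\pi\in\Pi}\langle\mu,\pi\rangle$. The minimax theorem gives

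$$
\omega:=\min_{\pi\in\operatorname{conv}\Pi}\max_a\pi(a)=\max_\mu\chi(\mu).
$$

Let $\Lambda$ be the polytope of maximizers $\mu$, and put $g_0=\omega/(1+\omega)$. Each $\mu\in\Lambda$ describes a weighted average of wrong answers whose share of the errors no profile pushes below $\omega$.

**Theorem 4.2 (Near-tie law).** *At budget $B$, let the menu consist of the laws that return gold with probability $g_B$ and otherwise draw from a profile in $\Pi$. Put $w_B=(1-g_B)\omega$, and suppose $(g_B-w_B)\sqrt{B/g_0}\to h\in(0,\infty)$. With independent standard normal variables $\xi_y$,*

$$
1-\mathrm{err}^{\rm rt}_B\longrightarrow
\Pr\Bigl(h+\xi_\star>\max_{\mu\in\Lambda}\sum_{a\in\mathcal W}\mu(a)\xi_a\Bigr).
\tag{2}
$$

*A router that knows gold and the menu attains this limit by inspecting the vote state once.*

If $\Lambda=\{\mu\}$, the limit is $\Phi\bigl(h/\sqrt{1+\|\mu\|_2^2}\bigr)$, where $\Phi$ is the standard normal distribution function. Gold then competes with a single average of its rivals. Under the iid mixture attaining $\omega$, it must beat each of those rivals separately.

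**Corollary 4.3 (Separation at a common budget).** *For every $\epsilon>0$, there are an answer universe, a transfer menu and a budget for which some router has accuracy at least $1-\epsilon$ and every schedule has accuracy at most $\epsilon$.*

Here $K$ grows as $\epsilon$ shrinks, so there is no conflict with Theorem 4.1. Both results are proved in Appendix D.

## 5 Conclusion

In the worst case, access to the vote state multiplies the error exponent by $2+\frac12\ln R$ for general menus and by $2-2/K$ for wrong-answer transfers. The upper bounds cover routers that know the correct answer, so they also constrain learned routers within the model. The extremal menus have small margins and are synthetic. Our results concern unweighted plurality, equal call costs and responses whose conditional law is determined by the chosen menu entry. They do not measure the gain available from any particular language model.

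## References

- P. Aggarwal, A. Madaan, Y. Yang, and Mausam. Let's sample step by step: Adaptive-consistency for efficient reasoning and coding with LLMs. *EMNLP*, 2023.
- P. Armitage, C. K. McPherson, and B. C. Rowe. Repeated significance tests on accumulating data. *J. Royal Statistical Society A*, 132, 1969.
- E. J. R. Brody, H. Diwan, L. Hellerstein, and T. Lidbetter. On extensions of the Unanimous Vote problem. arXiv:2609.36508, 2026.
- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.
- P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
- A. Feng, M. Alonso, A. Odonnat, V. Feofanov, and I. Redko. Optimal self-consistency for efficient reasoning with large language models. *ICML*, 2026.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.
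- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- J. M. Harrison and M. J. López. Heavy traffic resource pooling in parallel-server systems. *Queueing Systems*, 33, 1999.
- J. Huang, W. Ma, and Z. Zhou. Optimal Bayesian stopping for efficient inference of consistent LLM answers. arXiv:2602.05395, 2026.
- G. Imbens, C. Qin, and S. Wager. Admissibility of completely randomized trials: A large-deviation approach. Preprint, 2025.
- S. A. Jain, S. Goenka, D. Bapna, N. Karamchandani, and J. Nair. Sequential community mode estimation. arXiv:2111.08535, 2021.
- H. Kesten and N. Morse. A property of the multinomial distribution. *Annals of Mathematical Statistics*, 30, 1959.
- S. Li and J. Li. From discovery to decision: Finite-budget recoverability in LLM voting. arXiv:2610.01014, 2026.
- Y. Peres, K. Talwar, and U. Wieder. The $(1+\beta)$-choice process and weighted balls-into-bins. *SODA*, 2010.
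- A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.
- R. Tang, X. Zhang, X. Ma, J. Lin, and F. Ture. Found in the middle: Permutation self-consistency improves listwise ranking in large language models. *NAACL*, 2024.
- *Understanding and predicting majority voting scaling dynamics: A probabilistic perspective.* arXiv:2612.46804.
- S. Wang, Z. Wang, D. Wang, H. Liu, and R. Zhang. Where should the next sample go? A marginal-gain policy for budgeted self-consistency. arXiv:2612.10487, 2026.
- X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

## A Related Work

**Error structure in voting.** The closest work is Li and Li (2026), which supplies the voting model and the state dependence of wrong-answer transfers. Their formula compares laws that remain fixed over the remaining calls. We optimize over all feedback policies and also allow correctness to vary. The square-root margin in $C(p)$ is standard in mode estimation and self-consistency (Jain et al., 2021; Feng et al., 2026). Comparisons between fixed multinomial laws go back to Kesten and Morse (1959), and a recent majorization treatment for LLM voting appears in arXiv:2612.46804.

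**Other forms of adaptivity.** Adaptive self-consistency chooses when to stop (Aggarwal et al., 2023; Huang et al., 2026) or which question receives the next call (S. Wang et al., 2026). These methods do not choose the response law within a question. Brody et al. (2026) obtain sharp adaptivity gaps for the expected cost of the Unanimous Vote problem with unlimited flips. In best-arm identification, adaptivity can improve error exponents (Imbens et al., 2025), and logarithmic losses arise from not knowing the instance (Carpentier and Locatelli, 2016). In our comparison, both policy classes know the instance and the final selector is fixed.

**Sources of the techniques.** Predictable changes of measure are standard in large deviations (Dupuis and Ellis, 1997). Weak feedback is known to balance bin loads (Peres et al., 2010), and Lemma C.1 is a version of the drift argument of Hajek (1982). The inspections in Appendix C.3 use the effect behind repeated significance testing (Armitage et al., 1969). The replacement of many rivals by a dual-optimal average parallels resource pooling in queueing (Harrison and López, 1999). Appendix D uses a standard stopping argument for martingale limits (Hall and Heyde, 1980). The contributions here are the sharp constants, the change of measure and menus that establish them, and the limit law for routed plurality.

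## B Limits on Routing: Proofs

A randomized router or schedule is a mixture of deterministic ones, so lower bounds on error need only cover deterministic policies. We use the convention $0\ln0=0$.

### B.1 A Change of Measure

**Lemma B.1.** *Fix a deterministic router, and let each law $\widetilde P_t$ be a function of $Z_1,\dots,Z_{t-1}$. Let $\zeta>0$, and suppose that on every path:*

*(a) $\sum_t\mathrm{KL}(\widetilde P_t\|P_t)\le BD$;*

*(b) either $\widetilde P_t(\star)=0$ for all $t$, or some $a\in\mathcal W$ has $\sum_t(\widetilde P_t(a)-\widetilde P_t(\star))\ge\zeta B$.*

*For $B>K/\zeta^2$, the router's error probability satisfies*

$$
-\ln\mathrm{err}\le\frac{BD+\ln2}{1-K/(\zeta^2B)}.
$$

*Proof.* Generate the calls from the laws $\widetilde P_t$. By (b), a gold win almost surely requires one of the $K-1$ variables

$$
v_B(\star)-v_B(a)-\sum_t\bigl(\widetilde P_t(\star)-\widetilde P_t(a)\bigr)
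$$

to be at least $\zeta B$. Each is the endpoint of a centered martingale with variance at most $B$. By Chebyshev's inequality, the modified error probability satisfies $\widetilde{\mathrm{err}}\ge1-K/(\zeta^2B)$. The chain rule and data processing for relative entropy give $BD\ge\widetilde{\mathrm{err}}\,\ln(1/\mathrm{err})-\ln2$. ∎

### B.2 The Suppression Curve and Its Cost

For $0<c\le x<1$, put $e_c=-\ln(1-c^2)$ and

$$
T(x)=\frac1{1-2cx+c^2},\qquad G(x)=x^2T(x),\qquad F(x)=(x-c)^2T(x),
$$

$$
H_c(x)=2F(x)\ln(1-c/x)+\ln T(x).
$$

Note that $T=1+G-F$. The quantity $H_c(x)$ is the relative entropy incurred by lowering a gold probability from $x^2$ to $(x-c)^2$ and renormalizing the law.

**Lemma B.2.** *If $x^2+(x-c)^2\le1$, then $H_c(x)\le2(1-F(x))e_c$.*

*Proof.* If $x=c$, then $F=0$ and $H_c=e_c$. Otherwise put

$$
\lambda=\frac{x}{x-c}>1,\qquad k=\frac1{F(x)}=1+\frac{1-x^2}{(x-c)^2}\ge2,\qquad D=\lambda^2+k-1.
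$$

Then $D=(x-c)^{-2}$, $T=D/k$ and $1-c^2=(2\lambda+k-2)/D$. Consequently,

$$
2(1-F)e_c-H_c
=\Bigl(2-\frac2k\Bigr)\ln\frac{D}{2\lambda+k-2}-\ln\frac Dk+\frac2k\ln\lambda.
$$

For fixed $k$, the right side vanishes at $\lambda=1$ and has derivative

$$
\frac{2(k-1)(k-2)(\lambda-1)^2}{k\lambda D(2\lambda+k-2)}\ge0.\qquad∎
$$

Now fix $c\le x_0\le x_1<1$ with $x_1^2+(x_1-c)^2\le1$. The function $G$ is strictly increasing, so we can define $f:[0,\infty)\to[0,\infty)$ by

$$
f(s)=
\begin{cases}
s(1-c/x_0)^2,&s\le G(x_0),\\
F(x),&s=G(x),\ x_0\le x\le x_1,\\
s-G(x_1)+F(x_1),&s\ge G(x_1).
\end{cases}
$$

This function is continuous, nondecreasing and piecewise $C^1$, with $f(s)\le s$. Put

$$
\tau(s)=1+s-f(s)\ge1,\qquad J(s)=\int_0^s f'\ln f'+\ln\tau(s).
$$

The ratio $s/\tau(s)$ is increasing and equals $x^2$ at $s=G(x)$ for $x\in[x_0,x_1]$. Checking the three pieces gives

$$
f(s)=\tau(s)\,\psi\Bigl(\frac{s}{\tau(s)}\Bigr),\qquad
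\psi(g)=
\begin{cases}
g(1-c/x_0)^2,&g\le x_0^2,\\
(\sqrt g-c)^2,&x_0^2\le g\le x_1^2,\\
g-2cx_1+c^2,&g\ge x_1^2.
\end{cases}
\tag{3}
$$

The function $\psi$ is continuous, and $0\le\psi(g)\le g$.

**Lemma B.3.** *For all $s\ge0$, we have $J(s)\le\bigl(2+\ln(x_1/x_0)\bigr)e_c$.*

*Proof.* *Outer pieces.* For $0<s\le G(x_0)$, put $x=\sqrt{s/\tau(s)}\le x_0$ and $c'=cx/x_0\le c$. Then $f(s)=(x-c')^2\tau(s)$ and $1/\tau(s)=1-2c'x+c'^2$. The pair $(x,c')$ is a scaled-down copy of $(x_0,c)$, so Lemma B.2 gives

$$
J(s)=H_{c'}(x)\le2e_{c'}\le2e_c.
$$

For $s\ge G(x_1)$, the function $J$ is constant.

*Middle piece.* Write $j(x)=J(G(x))$ and $H=H_c$, so that $j(x_0)=H(x_0)$. For $x_0<x<x_1$, put

$$
u=x-c,\qquad A=1-cx,\qquad b=1-c^2/2.
$$

Then $1/T=A-cu=1-c^2-2cu$, $G'=2xT^2(A+c^2)$ and $F'=2uT^2A$. Hence

$$
j'=F'\ln\frac{uA}{x(A+c^2)}+2cT,\qquad
H'=2F'\ln\frac ux+\frac{2cuT}{x}+2cT.
$$

We compare these derivatives in two ranges.

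First suppose $u\le c/2$. Let $q=xA/(u(A+c^2))$. Since $xA-u(A+c^2)=c/T$, we have $q>1$ and

$$
\ln q\le\frac{(q-1)+(1-1/q)}2=\frac{c}{2T}\Bigl(\frac1{u(A+c^2)}+\frac1{xA}\Bigr).
$$

Therefore

$$
j'-H'=F'\ln q-\frac{2cuT}{x}
\le cT\Bigl(\frac{A}{A+c^2}-\frac ux\Bigr)
=\frac{c^2}{x(1-cu)}\le\frac{c^2}{xb}.
\tag{4}
$$

Next suppose $u\ge c/2$. We have $F'\ge2uT$, because $TA\ge1$. Also $\ln(1+c^2/A)\ge c^2/(A+c^2/2)\ge c^2/b$. Therefore

$$
j'-\tfrac12H'=\frac{c^2T}{x}-F'\ln\Bigl(1+\frac{c^2}{A}\Bigr)
\le\frac{c^2T}{xb}(b-2ux)\le\frac{c^2}{xb}.
\tag{5}
$$

The last step uses $b-2ux=1/T+c^2/2-2u^2\le1/T$.

Comparing power series gives $c^2/b\le e_c$. For $x\in[x_0,x_1]$, let $y$ be the point of $[x_0,x]$ closest to $3c/2$. Integrating (4) over $[x_0,y]$ and (5) over $[y,x]$ yields

$$
j(x)\le\tfrac12H(y)+\tfrac12H(x)+e_c\ln(x/x_0).
$$

Lemma B.2 bounds both values of $H$ by $2e_c$. ∎

### B.3 Proof of Theorem 3.1(i)

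Define $c_*\in(0,1)$ by $e_{c_*}=C^*$. Every mixture satisfies

$$
\sqrt{w(p)}\ge\sqrt{g(p)}-c_*.
\tag{6}
$$

Fix $c\in(c_*,1)$, and set $x_0=\max(c,\sqrt{g_-})$ and $x_1=\max(c,\sqrt{g_+})$. Then $x_1<1$ and $x_1/x_0\le\sqrt R$. The condition $x_1^2+(x_1-c)^2\le1$ is immediate if $x_1=c$. Otherwise it follows from (6) and $g+w\le1$ at a mixture attaining $g_+$. We may therefore use the functions $f$, $\tau$, $\psi$ and $J$ defined above.

*A uniform margin.* Consider any mixture $p$.

- If $p$ is not viable, then $w(p)>g(p)\ge\psi(g(p))$.
- If $p$ is viable and $\sqrt{g(p)}\ge c$, then $\psi(g(p))=(\sqrt{g(p)}-c)^2<w(p)$ by (6).
- If $p$ is viable and $\sqrt{g(p)}<c$, then $x_0=c$, and $\psi\circ g$ vanishes near $p$.

Thus $w-\psi\circ g$ is positive on the closure of $\{p\in\operatorname{conv}\mathcal P:\psi(g(p))>0\}$. By compactness, there is $\zeta>0$ such that every mixture satisfies

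$$
\psi(g(p))=0\quad\text{or}\quad w(p)-\psi(g(p))\ge\zeta.
\tag{7}
$$

*The modified calls.* Fix a deterministic router and set $s_0=0$. At call $t$, write $g_t=P_t(\star)<1$. Let $\alpha_t>0$ solve

$$
\alpha_t(1-g_t)+B\bigl[f(s_{t-1}+\alpha_tg_t/B)-f(s_{t-1})\bigr]=1.
$$

The solution exists and is unique because the left side increases continuously and strictly from zero to infinity. Define

$$
s_t=s_{t-1}+\frac{\alpha_tg_t}B,\qquad
\widetilde P_t(\star)=B[f(s_t)-f(s_{t-1})],\qquad
\widetilde P_t(z)=\alpha_tP_t(z)\quad(z\ne\star).
$$

This is a probability law determined before call $t$. Summing the identity $\alpha_t=1+\alpha_tg_t-\widetilde P_t(\star)$ gives $\sum_t\alpha_t=B\tau(s_B)$. Hence

$$
\bar p=\frac{\sum_t\alpha_tP_t}{B\tau(s_B)}
$$

is a mixture, with $g(\bar p)=s_B/\tau(s_B)$. By (3),

$$
\sum_t\widetilde P_t(\star)=B\tau(s_B)\psi(g(\bar p)),\qquad
\max_{a\in\mathcal W}\sum_t\widetilde P_t(a)=B\tau(s_B)w(\bar p).
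$$

Since $\tau\ge1$, (7) gives condition (b) of Lemma B.1.

*Their cost.* If $g_t>0$, the ratio $\widetilde P_t(\star)/(\alpha_tg_t)$ is the average of $f'$ over $[s_{t-1},s_t]$. Convexity of $z\ln z$ gives

$$
\mathrm{KL}(\widetilde P_t\|P_t)
=\widetilde P_t(\star)\ln\frac{\widetilde P_t(\star)}{\alpha_tg_t}+\ln\alpha_t
\le B\int_{s_{t-1}}^{s_t}f'\ln f'+\ln\alpha_t.
$$

If $g_t=0$, both sides vanish. Concavity of the logarithm gives $\sum_t\ln\alpha_t\le B\ln\tau(s_B)$. On every path, the total cost is therefore at most

$$
BJ(s_B)\le B\bigl(2+\tfrac12\ln R\bigr)e_c.
$$

The constant $\zeta$ depends on neither the router nor $B$. Lemma B.1 yields $E_{\rm rt}\le(2+\frac12\ln R)e_c$. Let $c\downarrow c_*$. ∎

### B.4 Proof of Theorem 4.1(i)

Let $g$ be the common gold probability, $1-\nu$ the common abstention probability, and $w=\min_{p\in\operatorname{conv}\mathcal P}w(p)<g$. If $w=0$, no law produces a wrong answer. The error is then $(1-g)^B$, and $E_{\rm rt}=C^*$.

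Otherwise put $x=\sqrt{g/\nu}$ and $c=x-\sqrt{w/\nu}$, and evaluate $T$, $F$ and $H=H_c$ at $x$. Since $w\le\nu-g\le(K-1)w$, Lemma B.2 applies with $F=w/(\nu-g+w)\ge1/K$. Thus $H\le(2-2/K)e_c$.

Let $N=1-\nu+\nu e^{-H}$. Replace each $p\in\mathcal P$ by

$$
\widetilde p(\star)=\frac{wTe^{-H}}N,\qquad
\widetilde p(a)=\frac{p(a)Te^{-H}}N\quad(a\in\mathcal W),\qquad
\widetilde p(\bot)=\frac{1-\nu}N.
$$

This is a law because $(w+\nu-g)T=\nu$. Conditional on a vote, its gold probability is $F$. The definition of $H$ then gives

$$
\mathrm{KL}(\widetilde p\|p)=-\ln N=\phi(H),\qquad \phi(z):=-\ln(1-\nu+\nu e^{-z}).
$$

The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(e_c)=C^*$. Hence $\phi(H)\le(2-2/K)C^*$.

On every path, some wrong answer has average original probability at least $w$. Its average modified probability is therefore at least that of gold. Move a further mass $\zeta>0$ from gold to the wrong answers, in proportion to their probabilities. Condition (b) of Lemma B.1 now holds, and the cost per call tends to $\phi(H)$ as $\zeta\downarrow0$. ∎

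## C Extremal Menus: Constructions and Proofs

### C.1 Two Estimates

If $\widetilde p$ is obtained from $p$ by moving mass $0\le d<p(\star)$ from gold to an answer $a$ with $p(a)>0$, then Taylor's theorem gives

$$
\mathrm{KL}(\widetilde p\|p)\le\frac{d^2}{2(p(\star)-d)}+\frac{d^2}{2p(a)}.
\tag{8}
$$

The next lemma shows that weak feedback keeps counts level. Norms are Euclidean unless marked otherwise.

**Lemma C.1 (Balancing).** *Let $Y_t\in\mathbb R^n$ be adapted, with coordinate sum zero, $Y_0=0$ and $\|Y_{t+1}-Y_t\|\le1$. Suppose that, for some $0<\sigma\le1$,*

$$
\mathbb E[\langle Y_t,Y_{t+1}-Y_t\rangle\mid\mathcal F_t]\le-\sigma\max_jY_t(j).
$$

*With $\theta=\sigma/(8n)$, we have $\Pr(\|Y_t\|\ge z)\le2\theta^{-2}e^{-\theta z}$ for all $t$ and $z$.*

*Proof.* A vector with coordinate sum zero satisfies $\|Y\|\le\|Y\|_1\le2n\max_jY(j)$. For $Y_t\ne0$, concavity of the square root gives

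$$
d:=\|Y_{t+1}\|-\|Y_t\|\le\frac{2\langle Y_t,Y_{t+1}-Y_t\rangle+1}{2\|Y_t\|}.
$$

If $\|Y_t\|\ge1/(4\theta)$, the conditional mean of $d$ is at most $-4\theta+2\theta$. Since $|d|\le1$, we have $e^{\theta d}\le1+\theta d+\theta^2$, whose conditional mean is then at most $1-\theta^2$. If $\|Y_t\|<1/(4\theta)$, then $e^{\theta\|Y_{t+1}\|}\le e^{1/4+\theta}\le2$. Thus

$$
\mathbb Ee^{\theta\|Y_{t+1}\|}\le(1-\theta^2)\mathbb Ee^{\theta\|Y_t\|}+2.
$$

Induction gives $\mathbb Ee^{\theta\|Y_t\|}\le2\theta^{-2}$, and Markov's inequality finishes the proof. ∎

We apply the lemma to the counts of $n$ answers minus their average. If the next call has law $p$, the conditional expectation in the hypothesis is $\sum_a p(a)Y_t(a)$, summed over those answers.

### C.2 Proof of Theorem 4.1(ii)

Put $w=(1-g)/n$. Then $w=(1-\Delta)/K$ and $g=(1+n\Delta)/K$.

*Schedules.* A deterministic schedule gives some wrong answer $a$ average probability at least $w$. At every call, move mass $d\in(\Delta/2,\Delta)$ from gold to $a$. This gives $a$ an average advantage of at least $2d-\Delta>0$. By (8), the cost per call is at most $d^2/((1-\eta)w)$. Applying Lemma B.1 and letting $d\downarrow\Delta/2$ gives

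$$
E_{\rm sc}\le\frac{\Delta^2}{4(1-\eta)w}.
\tag{9}
$$

*The router.* The router ranks all $K$ answers by count and tie priority. Let $Y_t$ be the vector of centered wrong counts, with largest coordinates $Y_{(1)}\ge Y_{(2)}$. Challenging a wrong answer $a$ gives

$$
\sum_{b\in\mathcal W}p(b)Y_t(b)=-\frac{(1-g)\eta}{n-1}Y_t(a).
$$

Challenging gold gives zero, so assign gold the value zero.

If gold is among the top two answers, the challenged answer has expected value at least $Y_{(1)}/3$. Otherwise its expected value is $(2Y_{(1)}+Y_{(2)})/3\ge Y_{(1)}/3$, since $Y_{(2)}\ge-Y_{(1)}/(n-1)$. Lemma C.1 therefore applies with $\sigma=(1-g)\eta/(3(n-1))$, which stays bounded away from zero as $\Delta\downarrow0$.

An error implies $\max_aY_B(a)\ge(Kv_B(\star)-B)/n$. Hence it implies

$$
\|Y_B\|\ge\Delta^{3/2}B
\quad\text{or}\quad
\frac{v_B(\star)}B\le\frac{1+n\Delta^{3/2}}K.
$$

The first event has exponent $\Omega(\Delta^{3/2})$. Because $v_B(\star)$ is $\mathrm{Bin}(B,g)$, the second has exponent at least

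$$
\mathrm{KL}\Bigl(\mathrm{Ber}\bigl(\tfrac{1+n\Delta^{3/2}}K\bigr)\,\Big\|\,\mathrm{Ber}\bigl(\tfrac{1+n\Delta}K\bigr)\Bigr)
=(1+o(1))\frac{n\Delta^2}2.
$$

Dividing by (9) gives $(2n/K)(1-\eta)-o(1)$, as claimed. Letting $\eta\downarrow0$ proves sharpness for $K\ge3$. For $K=2$, part (i) already gives $\Gamma=1$. ∎

### C.3 Proof of Theorem 3.1(ii) and Corollary 3.2

Part (i) and $E_{\rm sc}\ge C^*$ give the upper bound on $\Gamma$. For $\rho=1$, the lower bound follows from Theorem 4.1 as $K\to\infty$. Assume $\rho>1$.

*Parameters.* Fix integers $n,L\ge2$ and $\epsilon\in(0,1)$ with $1+\epsilon<\rho$. Let $t_0=0$, and let $t_1,\dots,t_L$ be the geometric progression from $(1+\epsilon)/\rho$ to $1$. Put

$$
\ell_i=t_i-t_{i-1},\qquad
r_i=\frac{\sqrt{t_i}-\sqrt{t_{i-1}}}{\ell_i},\qquad
\gamma=\frac1{2(n+L+2)}.
$$

The slopes $r_i$ are decreasing. We take $\beta>0$ small after fixing these parameters, on which all implicit constants may depend. Exponents are computed at fixed $\beta$.

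*The menu.* The answers are gold, $n$ *rivals* $a_j$, $L$ *guards* $b_j$, one *floor* answer and $\lceil\rho/\gamma\rceil$ *fillers*. There is a stage law $p^{i,k}$ for each $1\le i\le L$ and $1\le k\le n$, and one idle law.

| Answer | Stage law $p^{i,k}$ | Idle law |
|---|---|---|
| Gold | $\gamma$ | $\gamma\beta$ |
| Rival $a_j$ | $\gamma\bigl(1-\beta^2r_i+\beta(1/n-\mathbf 1\{j=k\})\bigr)$ | $\gamma\beta$ |
| Guard $b_j$ | $\gamma\bigl(1-\beta+(1-\epsilon)\beta\,\mathbf 1\{j=i\}/\ell_i\bigr)$ | $0$ |
| Floor | $\gamma/\rho$ | $\gamma/\rho$ |

For small $\beta$, the listed probabilities are nonnegative and total less than one. Spread the remainder evenly over the fillers, each of which then has probability at most $\gamma/\rho$. There are no abstentions.

The floor answer forces every viable mixture to have $\gamma/\rho\le g\le\gamma$, so $R\le\rho$. The mixture with weight $\ell_i/n$ on $p^{i,k}$ gives probability $\gamma$ to gold, $\gamma(1-\beta^2)$ to each rival and $\gamma(1-\epsilon\beta)$ to each guard. Thus $0<C^*<\infty$.

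The guards limit the use of each stage. If a fraction $\lambda_i$ of the calls use stage-$i$ laws, then

$$
\frac1B\sum_t\bigl(P_t(\star)-P_t(b_i)\bigr)=\gamma\beta\Bigl(1-\frac{(1-\epsilon)\lambda_i}{\ell_i}\Bigr).
\tag{10}
$$

*Schedules.* Fix a deterministic schedule. If $(1-\epsilon)^2\lambda_i>\ell_i$ for some $i$, then (10) is at most $-\gamma\beta\epsilon$, and Lemma B.1 applies with $\widetilde P_t=P_t$ and $D=0$.

Otherwise $\lambda_i':=(1-\epsilon)^2\lambda_i\le\ell_i$ for all $i$. Subject to these bounds and a fixed total, $\sum_i\lambda_i'r_i$ is maximized by filling the stages in order. The maximum is the piecewise linear interpolant of the square root, evaluated at that total. By concavity, it is at most $\sqrt{\sum_i\lambda_i'}$. With $\lambda=\sum_i\lambda_i$, we obtain

$$
M:=\sum_i\lambda_ir_i\le\frac{\sqrt\lambda}{1-\epsilon}.
$$

Averaging over rivals shows that some rival $a$ trails gold in average probability by at most $\gamma\beta^2M$. At each stage call, move mass

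$$
d=\frac{\gamma\beta^2M}{2\lambda}\le\frac{\gamma\beta^2r_1}2
$$

from gold to $a$, taking $d=0$ if $\lambda=0$. At every call, move a further small mass $\zeta>0$. Condition (b) of Lemma B.1 then holds. By (8), the average cost is at most $(1+O(\beta))\lambda d^2/\gamma$, plus a term that vanishes with $\zeta$ uniformly over schedules. Therefore

$$
E_{\rm sc}\le(1+O(\beta))\frac{\gamma\beta^4}{4(1-\epsilon)^2}.
\tag{11}
$$

*The router.* Put $N_i=\lfloor t_iB\rfloor$, $\kappa=\beta^{9/4}$ and

$$
S_N=v_N(\star)-\frac1n\sum_jv_N(a_j).
$$

On calls $N_{i-1}+1,\dots,N_i$, use $p^{i,k}$, where $a_k$ is a rival with the largest current count. At the first checkpoint $N_i$ with $S_{N_i}\ge2\kappa B$, switch to the idle law for all remaining calls.

Couple this run, up to its switch, with a run that never switches. Let $Y$ be the vector of centered rival counts. An error requires at least one of the following events.

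1. The run that never switches has $S_{N_i}<2\kappa B$ for every $i=1,\dots,L$.
2. That run has $\|Y_{N_i}\|\ge\kappa B$ for some $i$.
3. During the idle calls, some rival gains at least $\kappa B$ votes on gold.
4. A guard, the floor or a filler finishes with at least as many votes as gold.

Indeed, outside events 1 and 2, gold leads every rival by more than $\kappa B$ at the switch. Outside events 3 and 4, it then finishes strictly first.

*Events 2–4.* Lemma C.1 applies with $\sigma=\gamma\beta$, so event 2 has exponent $\Omega(\beta\kappa)=\Omega(\beta^{13/4})$.

For an idle call, a rival's gain $X$ on gold satisfies

$$
\mathbb Ee^{\theta X}=1+2\gamma\beta(\cosh\theta-1)\le e^{2\gamma\beta\theta^2}\qquad(0\le\theta\le1).
$$

Condition on the history at the switch and take $\theta=\kappa/(4\gamma\beta)$. Event 3 then has exponent at least $\kappa^2/(8\gamma\beta)=\Omega(\beta^{7/2})$.

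On every path of the router, $\lambda_i\le\ell_i+1/B$ and $\lambda_1\ge t_1-1/B$. By (10), gold's total conditional probability exceeds each guard's by at least $\gamma\beta\epsilon B-O(1)$. It exceeds that of the floor and each filler by at least $\gamma\epsilon B/\rho-O(1)$. The Azuma–Hoeffding inequality gives event 4 an exponent $\Omega(\beta^2)$. All three exponents are of larger order than $\beta^4$.

*Event 1.* In stage $i$, an increment $X$ of $S$ equals $1$ with probability $\gamma$, equals $-1/n$ with probability $n\gamma(1-\beta^2r_i)$, and is otherwise zero. This law does not depend on $k$, so the increments of the run that never switches are independent. Their mean is $\gamma\beta^2r_i$ and their second moment is $\gamma(1+1/n)+O(\beta^2)$. For $\theta_i=\beta^2r_i/(1+1/n)$,

$$
\ln\mathbb Ee^{-\theta_iX}=-\frac{\gamma\beta^4r_i^2}{2(1+1/n)}+O(\beta^6).
$$

The $\theta_i$ are decreasing. With $\theta_{L+1}=0$, event 1 implies

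$$
\sum_i\theta_i(S_{N_i}-S_{N_{i-1}})=\sum_i(\theta_i-\theta_{i+1})S_{N_i}\le2\theta_1\kappa B.
$$

Apply Markov's inequality to the exponential of minus the left side. Since $\theta_1\kappa=o(\beta^4)$, combining the four events gives

$$
E_{\rm rt}\ge\frac{\gamma\beta^4}{2(1+1/n)}\sum_i\ell_ir_i^2-o(\beta^4).
\tag{12}
$$

*The ratio.* We have $\ell_ir_i^2=(\sqrt{t_i}-\sqrt{t_{i-1}})/(\sqrt{t_i}+\sqrt{t_{i-1}})$. Hence (11) and (12) yield

$$
\liminf_{\beta\downarrow0}\Gamma\ge
\frac{2(1-\epsilon)^2}{1+1/n}
\left[1+(L-1)\tanh\frac{\ln(\rho/(1+\epsilon))}{4(L-1)}\right].
\tag{13}
$$

As $n,L\to\infty$ and $\epsilon\downarrow0$, the right side tends to $2+\frac12\ln\rho$. This proves Theorem 3.1(ii).

*The corollary.* Without abstentions, every viable mixture has $g\ge1/K$. Thus $R\le K$, which gives the upper bound. For the lower bound, take $n=L=\lceil\ln^2K\rceil$, $\epsilon=1/n$ and $\rho=\gamma K/2$. For large $K$, the construction uses $n+L+2+\lceil K/2\rceil\le K$ answers, and we give any others probability zero. We have $\ln\rho=\ln K-2\ln\ln K-O(1)$. Using $\tanh z\ge z-z^3/3$ for $z\ge0$ in (13) gives the stated bound. ∎

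## D The Near-Tie Law: Proofs

### D.1 Proof of Theorem 4.2

Write $\delta_B=g_B-w_B$. Since $\delta_B=(1+\omega)(g_B-g_0)$, both $g_B$ and $w_B$ tend to $g_0$. Let $\mathcal S$ be the union of the supports of the vectors in $\Lambda$.

*A router with one inspection.* Choose $\pi^0\in\operatorname{conv}\Pi$ with $\max_a\pi^0(a)=\omega$. Every $\mu\in\Lambda$ has $\langle\mu,\pi^0\rangle\ge\omega$, so $\pi^0(a)=\omega$ on $\mathcal S$. Put $r=\lceil B^{3/4}\rceil$ and $N=B-r$. Make $N$ iid calls with profile $\pi^0$. Then make $r$ iid calls with a profile $\pi\in\operatorname{conv}\Pi$ that minimizes

$$
\max_{a\in\mathcal W}\{v_N(a)+r(1-g_B)\pi(a)\}.
$$

Let $X_B(y)=(v_N(y)-\mathbb Ev_N(y))/\sqrt B$. Every wrong answer has $v_N(a)\le Nw_B+\sqrt B\,X_B(a)$. By the minimax theorem, the minimized value is at most

$$
Bw_B+\sqrt B\max_\mu\Bigl\{\langle\mu,X_B\rangle-\frac{r(1-g_B)}{\sqrt B}\bigl(\omega-\chi(\mu)\bigr)\Bigr\},
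$$

where $\mu$ ranges over probability vectors on $\mathcal W$.

The penalty $\omega-\chi$ is continuous, nonnegative and zero exactly on $\Lambda$, and its coefficient tends to infinity. For a fixed vector $X$ in place of $X_B$, compactness shows that the maximum decreases to $\max_{\mu\in\Lambda}\langle\mu,X\rangle$ as the coefficient increases. By Dini's theorem, the convergence is uniform for $X$ in compact sets.

The vectors $X_B$ are tight, and the last $r$ calls contribute fluctuations of order $\sqrt r=o(\sqrt B)$. Thus

$$
\frac{v_B(\star)-\max_{a\in\mathcal W}v_B(a)}{\sqrt B}
\ge h\sqrt{g_0}+X_B(\star)-\max_{\mu\in\Lambda}\langle\mu,X_B\rangle+o_P(1).
$$

Gold and all answers in $\mathcal S$ have limiting probability $g_0$ in the first phase. The multinomial central limit theorem gives

$$
(X_B(\star)-X_B(a))_{a\in\mathcal S}\Rightarrow\sqrt{g_0}\,(\xi_\star-\xi_a)_{a\in\mathcal S}.
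$$

The lower limit of the accuracy is therefore at least the right side of (2).

*Covariance on winning paths.* Take any sequence of deterministic routers. Let $\mu^1,\dots,\mu^m$ be the vertices of $\Lambda$, extended by $\mu^i(\star)=0$. Define

$$
D_t^i=\mathbf 1\{Z_t=\star\}-\mu^i(Z_t),\qquad
d_t^i=\mathbb E[D_t^i\mid\mathcal F_{t-1}]\le\delta_B.
$$

Let $M_t=\sum_{s\le t}(D_s-d_s)$, with predictable covariance matrix $V_t$. A gold win implies $\sum_tD_t^i\ge0$, and hence $M_B^i\ge-B\delta_B$, for every $i$.

Put $\bar p=B^{-1}\sum_tP_t$. Let $\Omega_B$ be the event that gold wins and $|v_B(y)-B\bar p(y)|\le B^{2/3}$ for all answers $y$. By Chebyshev's inequality, the accuracy is $\Pr(\Omega_B)+o(1)$.

On $\Omega_B$, every wrong answer has $\bar p(a)\le g_B+2B^{-1/3}$, while $\langle\mu^i,\bar p\rangle\ge w_B$ for all $i$. It follows that $\bar p(a)\to g_0$ for $a\in\mathcal S$, uniformly on $\Omega_B$. Thus $B^{-1}\sum_td_t^i\to0$. Because $d_t^i\le\delta_B\to0$, we also have $B^{-1}\sum_t|d_t^i|\to0$. Uniformly on $\Omega_B$,

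$$
\frac{V_B^{ij}}B=g_B+\sum_a\mu^i(a)\mu^j(a)\bar p(a)-\frac1B\sum_td_t^id_t^j
\longrightarrow\Sigma^{ij}:=g_0\bigl(1+\langle\mu^i,\mu^j\rangle\bigr).
$$

*Gaussian completion.* Fix $\epsilon>0$. Let $\sigma$ be the last time $t\le B$ with $V_t\preceq B(\Sigma+\epsilon I)$. This is a stopping time because $V$ is predictable and nondecreasing. Given the trajectory, draw a centered Gaussian vector $U_B$ with covariance $\Sigma+\epsilon I-V_\sigma/B$. For $z\in\mathbb R^m$, the characteristic function of $M_\sigma/\sqrt B+U_B$ is

$$
e^{-z^\top(\Sigma+\epsilon I)z/2}\;
\mathbb E\exp\Bigl(\frac{\mathrm i\,z^\top M_\sigma}{\sqrt B}+\frac{z^\top V_\sigma z}{2B}\Bigr).
$$

The exponential inside the expectation is uniformly bounded up to time $\sigma$. The martingale increments are bounded, so Taylor expansion shows that each step changes its expectation by $O(B^{-3/2})$. The expectation is therefore $1+O(B^{-1/2})$, and

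$$
M_\sigma/\sqrt B+U_B\Rightarrow X^\epsilon\sim\mathcal N(0,\Sigma+\epsilon I).
$$

For large $B$, on $\Omega_B$ we have $\sigma=B$, and the conditional covariance of $U_B$ is at most $2\epsilon I$. Chebyshev's inequality gives $\Pr(\Omega_B,\ \min_iU_B^i<-\epsilon^{1/3})\le2m\epsilon^{1/3}$. Consequently,

$$
\limsup_B\Pr(\Omega_B)\le
\Pr\bigl(\min_iX_i^\epsilon\ge-h\sqrt{g_0}-2\epsilon^{1/3}\bigr)+2m\epsilon^{1/3}.
$$

The vector $\sqrt{g_0}(\xi_\star-\langle\mu^i,\xi\rangle)_i$ has covariance $\Sigma$. Its minimum has no atoms, because $\xi_\star$ is continuous and independent of the other variables. Letting $\epsilon\downarrow0$ gives the upper bound in (2). ∎

### D.2 Proof of Corollary 4.3

Use the challenge profiles (1). For them,

$$
\chi(\mu)=\frac1n-\frac{\eta}{n-1}\Bigl(\max_a\mu(a)-\frac1n\Bigr).
$$

Thus $\Lambda$ contains only the uniform vector, and $g_0=1/K$. For every fixed $\eta\in(0,1)$, Theorem 4.2 gives limiting routed accuracy $\Phi(h\sqrt{1-1/K})\ge\Phi(h/\sqrt2)$.

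Under a deterministic schedule, the vector $(v_B(\star)-v_B(a))_{a\in\mathcal W}/\sqrt{Bg_0}$ is a normalized sum of independent bounded vectors. Its mean is $(h+o(1))\mathbf 1+u_B$, where the coordinates of $u_B$ sum to zero. For fixed $K$, its covariance is $\Sigma_0+O(\eta)+o(1)$ uniformly over schedules, where $\Sigma_0=I+\mathbf 1\mathbf 1^\top$.

Along any subsequence on which this covariance converges, the centered vectors obey the central limit theorem. For small $\eta$, the limit is nondegenerate, so the distribution functions converge uniformly. The limit is also within $o_\eta(1)$ of $\mathcal N(0,\Sigma_0)$ in total variation, where $o_\eta(1)\to0$ as $\eta\downarrow0$. If $\Psi$ is the distribution function of $\mathcal N(0,\Sigma_0)$, it follows that

$$
\limsup_B\,(1-\mathrm{err}^{\rm sc}_B)\le\sup_{\sum_au(a)=0}\Psi(h\mathbf 1+u)+o_\eta(1).
$$

A Gaussian distribution function is log-concave (Prékopa, 1973), and $\Psi$ is symmetric in its coordinates. The supremum is therefore attained at $u=0$, where it equals $\Pr(h+\xi_\star\ge\max_{a\in\mathcal W}\xi_a)$. For fixed $h$, this probability tends to zero as $K\to\infty$.

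Choose $h$ with $\Phi(h/\sqrt2)>1-\epsilon$, then $K$ large, then $\eta$ small, and finally $B$ large. ∎
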